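\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Long-memory limit of wide linear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study gradient training of a linear recurrent network with a Gaussian recurrent matrix when the width $n$ and the sequence length $T$ diverge together, with $T\le\sqrt n/\log^2 n$. In the neural tangent parameterization, training on a slowly varying long-memory target stays in the kernel regime if and only if $T=o(n^{1/3})$. This is well below the length $\sqrt n$ at which infinite-width theory fails at initialization. Training on a pure delay stays in the kernel regime over the whole range.

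At $T\asymp n^{1/3}$, the training dynamics converge to the nonlinear gradient flow of an explicit deterministic model. The same limit holds over the whole range if the output is centered and suitably rescaled. This gives a scaling of the learning rate that is consistent across both width and sequence length.
\end{abstract}

\maketitle

\section{Introduction}

Infinite-width limits of recurrent neural networks (RNNs) are usually taken at a fixed sequence length. With the neural tangent parameterization (NTP), training then reduces to a kernel method \cite{JGH,AWBB,Emami}, while a smaller output scale leads to feature learning \cite{COB,YH}. Recurrent models are, however, used on long sequences, where the same random matrix is applied many times, and limits at fixed length do not say how long a sequence they can describe.

Seleznova \cite{Sel} recently answered this question at initialization. For a linear recurrence of width $n$ with a critically scaled Gaussian matrix, the infinite-width description of signal propagation holds for lengths $T=o(\sqrt n)$ and fails at $T\asymp\sqrt n$. That work leaves open when recurrent depth breaks the kernel description of \emph{training}, and what feature learning looks like under joint scaling. We address the problem through three questions:
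\begin{itemize}
\item Up to which sequence length does training follow the tangent kernel?
\item Does the answer depend on the task?
\item Is there a feature-learning limit as $n$ and $T$ diverge together, and which learning rate leads to it?
\end{itemize}

We answer them for linear RNNs whose recurrent matrix is trained on the population square loss with white inputs. For every slowly varying target, such as a running average, the kernel regime ends exactly at $T\asymp n^{1/3}$. For a pure delay it lasts up to $\sqrt n$, apart from logarithms. A feature-learning limit exists, and it is the gradient flow of a deterministic model on a Hilbert space.

\subsection{Related work}
The tangent kernel of an RNN was derived in \cite{AWBB}. For linear RNNs it is diagonal in the lag \cite{Emami}. Both results keep $T$ fixed. Convergence proofs near initialization, such as \cite{ALS} for ReLU networks, allow $T$ to grow but require the width to be a large polynomial in $T$, and do not locate the end of the kernel regime.

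Beyond that regime, \cite{Schu} expands in training time the dynamics of a random linear RNN trained on its fixed point, and finds that random connectivity accelerates learning. Proposition~\ref{prop:nonlinear} is an analogous expansion for our limit. The learning of integrators is analyzed in \cite{BCPZ}, and a mean-field theory of feature learning in RNNs is developed in \cite{BFHP}. For looped networks with scaled residual branches, \cite{Loop} studies hyperparameter transfer through a width limit that accounts for weight sharing. To our knowledge, no earlier result identifies a feature-learning limit for a critically initialized recurrence whose length grows as a power of the width.

Our proofs use several known techniques. Chizat, Colombo, Fern\'andez-Real and Figalli \cite{CCFF} show by the method of moments that a wide three-layer linear network trains like a deterministic one, in a basis where the Gaussian matrix is a sum of two shifts. We use the same kind of representation, in Voiculescu's Fock-space form \cite{Voi,NS}, which also appears in \cite{Loop}. Here it must hold for products of diverging length, and a further continuum limit is needed. The reduction of long walks to finite diagrams follows a standard method, see \cite{FS}. The exponent $3/2$ in our scaling matches the blow-up of the resolvent of a circular operator \cite{HKS}.

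\subsection{Organization of the paper}
Section~\ref{sec:results} defines the model and its limit and states the two theorems. Section~\ref{sec:products} contains the random matrix estimates. They are used in Section~\ref{sec:proof} to prove convergence of the training dynamics. Section~\ref{sec:properties} shows that the limit is nonlinear and determines the extent of the kernel regime.

\section{Presentation of the main results}\label{sec:results}

We write $|\cdot|$ for Euclidean and $L^2$ norms. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and nuclear norms. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{Setting}
The network reads scalars $x_1,\dots,x_T$, updates a state $h_t=Wh_{t-1}+ux_t\in\R^n$ from $h_0=0$, and returns
\[
y=\alpha\, v^\top h_T=\sum_{k=0}^{T-1}f_k\,x_{T-k},\qquad f_k=\alpha\,v^\top W^ku .
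\]
The vector $f\in\R^T$ is the impulse response, and $\alpha>0$ is an output scale. The entries of $u$, $v$ and of the initial matrix $Z=W(0)$ are independent with law $\mathcal N(0,1/n)$. The \emph{centered} network is obtained by subtracting the initial output, so that $f_k=\alpha v^\top(W^k-Z^k)u$. Throughout the paper,
\begin{equation}\label{eq:range}
T=T_n\to\infty,\qquad T\le \frac{\sqrt n}{\log^2 n}.
\end{equation}

The inputs are centered and uncorrelated, with unit variance. The target is $y^*=\sum_kf^*_kx_{T-k}$, where $f^*\in\R^T$ is deterministic and $|f^*|$ is bounded in $n$. The risk is
\[
\cR(W)=\tfrac12\E_x(y-y^*)^2=\tfrac12|f-f^*|^2 .
\]
We keep $u$ and $v$ fixed and train $W$ by gradient flow or by gradient descent (GD):
\begin{equation}\label{eq:training}
\frac{dW}{ds}=-\frac1{\alpha^2T}\nabla\cR(W),
\qquad\text{or}\qquad
W^{(j+1)}=W^{(j)}-\frac{\eta}{\alpha^2T}\nabla\cR(W^{(j)}).
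\end{equation}
The NTP is the choice $\alpha=\sqrt{n/T}$, without centering. The initial output is then of order one, and \eqref{eq:training} is the gradient flow with unit learning rate for the standardized matrix $\sqrt n\,W$.

To compare different lengths, let $\iota:\R^T\to L^2(0,1)$ be the isometry that sends $\chi$ to the function equal to $\sqrt T\chi_k$ on $[k/T,(k+1)/T)$. The targets have \emph{profile} $\varphi\in L^2(0,1)$ if $\iota f^*\to\varphi$. For example, $y^*=T^{-1/2}\sum_tx_t$ has profile $\varphi=1$, while a delay $y^*=x_{T-k}$ has no profile. Vectors in $\R^T$ and functions on $(0,1)$ are always extended by zero.

\subsection{Scale-free parameterization}
Set
\[
W=Z+T^{-3/2}X,\qquad \gamma_n=\frac T\alpha,\qquad \Phi_n(X)_k=T\,v^\top(W^k-Z^k)u .
\]
Then $f=f(0)+\Phi_n(X)/\gamma_n$. With $r=f^*-f$, the gradient flow reads
\begin{equation}\label{eq:flow}
\dot X=\gamma_n D\Phi_n(X)^*r,\qquad
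\dot r=-\Theta_n(X)r,\qquad \Theta_n(X):=D\Phi_n(X)D\Phi_n(X)^* .
\end{equation}
The matrix $\Theta_n$ is the tangent kernel. We will see that $\Theta_n(0)$ is close to $\Theta^\circ:=\operatorname{diag}(k/T)_{0\le k<T}$. In the NTP, $\gamma_n=\sqrt{T^3/n}$.

Define the matrices
\[
U=[\,Z^ju\,]_{0\le j<T},\qquad V=[\,(Z^\top)^jv\,]_{0\le j<T},\qquad M_a=\frac{Z^a}{\sqrt T},
\]
and the Hankel matrices $\cH^T_b(\chi)=T^{-1/2}(\chi_{i+j+b})_{0\le i,j<T}$. Expanding $W^k$ in powers of $X$ gives the exact formula
\begin{equation}\label{eq:series}
\langle\chi,\Phi_n(X)\rangle=\sum_{m\ge1}\frac1{T^{m-1}}\sum_{a\in\N_0^{m-1}}
\big\langle \cH^T_{\Sigma a+m}(\chi),\,V^\top XM_{a_1}X\cdots M_{a_{m-1}}XU\big\rangle ,
\end{equation}
where $\Sigma a$ is the sum of the coordinates of $a$. For each $m$, at most $T^{m-1}/(m-1)!$ indices $a$ contribute.

\subsection{Limit dynamics}
Consider the Hilbert space
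\[
\cF=\bigoplus_{m\ge1}L^2\big((0,\infty)^m\big),
\]
whose summands we call levels. Let $J$ be the inclusion of $L^2(0,1)$ in the first level. For $\tau\in(0,1)$, define an operator raising the level by one,
\begin{equation}\label{eq:creation}
(A_\tau\psi)(x_0,x_1,\dots,x_m)=\mathbf 1_{x_0<\tau}\,\psi(x_1+\tau-x_0,x_2,\dots,x_m),
\end{equation}
and let $N_\tau=A_\tau+A_\tau^*$. We have $\|A_\tau\|\le\sqrt\tau$, and $N_\tau$ is strongly continuous in $\tau$. Let $\cH_b(\chi)$ be the operator on $L^2(0,1)$ with kernel $\chi(x+y+b)$.

The parameter of the limit model is a Hilbert--Schmidt operator $X$ on $\cF$. Its impulse response $\Phi(X)\in L^2(0,1)$ is defined by
\begin{equation}\label{eq:limitseries}
\langle\chi,\Phi(X)\rangle=\sum_{m\ge1}\int_{(0,1)^{m-1}}
\big\langle \cH_{\Sigma\tau}(\chi),\,J^*XN_{\tau_1}X\cdots N_{\tau_{m-1}}XJ\big\rangle\,d\tau .
\end{equation}
The $m$-th term is a multilinear form of norm at most $2^{m-1}/(m-1)!$. Hence $\Phi$ is smooth, and its derivatives are bounded on bounded sets. Given $\gamma>0$ and $\varphi\in L^2(0,1)$, the limit dynamics are
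\begin{equation}\label{eq:limitflow}
\dot X=D\Phi(X)^*\big(\gamma\varphi-\Phi(X)\big),\qquad X(0)=0 .
\end{equation}
This is the gradient flow of $\frac12|\gamma\varphi-\Phi(X)|^2$. Energy dissipation gives $\|X(s)\|_2^2\le s\gamma^2|\varphi|^2/2$, so there is a unique solution for all $s\ge0$. We denote by $X^{(j)}$ the corresponding GD iterates with step $\eta$.

\subsection{Main statements}

\begin{thm}[Long-memory limit]\label{thm:limit}
Assume \eqref{eq:range}, that $T/\alpha\to\gamma\in(0,\infty)$, and that the targets have profile $\varphi$. Assume also that the network is centered, or that $T^3=O(n)$. Then, for every $S>0$,
\[
\sup_{s\le S}\Big|\iota\big(f(s)-e^{-s\Theta^\circ}f(0)\big)-\gamma^{-1}\Phi(X(s))\Big|\longrightarrow0
\]
in probability, where $X$ solves \eqref{eq:limitflow}. For GD and every $j\in\N$,
\[
\iota\big(f^{(j)}-(I-\eta\Theta^\circ)^jf^{(0)}\big)\longrightarrow\gamma^{-1}\Phi(X^{(j)})
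\]
in $L^2(0,1)$, in probability, uniformly for $\eta$ in bounded sets.
\end{thm}

Some comments are in order.
\begin{enumerate}[(i)]
\item The theorem covers the NTP with $T^3/n\to\gamma^2$. The random initial response is then forgotten according to the linear dynamics, while the target is learned according to \eqref{eq:limitflow}.
\item The limit differs from the kernel dynamics for every $\varphi\ne0$. By Proposition~\ref{prop:nonlinear}, there is an explicit $c_\varphi>0$ such that
\begin{equation}\label{eq:faster}
\tfrac12\big|\varphi-\gamma^{-1}\Phi(X(s))\big|^2=\tfrac12\int_0^1e^{-2s\tau}\varphi(\tau)^2d\tau-c_\varphi\gamma^2s^3+O(s^4).
\end{equation}
\item For a centered network with $\alpha=T/\gamma$, the learning rate in \eqref{eq:training} is $\eta\gamma^2T^{-3}$. The risk after $j$ steps converges, locally uniformly in $\eta$, to a continuous function that does not depend on how $n$ and $T$ grow. If this function has a unique minimizer on a compact interval, the optimal $\eta$ in that interval converges to it.
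\item The weights move by only $O(T^{-3/2})$ in Frobenius norm. The relative mean-square change of the state $h_T$ is $O(1/T)$, see \eqref{eq:state}. Thus the tangent kernel can change by order one while the hidden state, taken as a whole, appears frozen.
\end{enumerate}

The second theorem concerns the NTP. We say that training is in the \emph{kernel regime} if the tangent kernel $\Theta_n[s]$ at time $s$ of the gradient flow satisfies $\sup_{s\le S}\|\Theta_n[s]-\Theta^\circ\|\to0$ in probability for every $S$. By \eqref{eq:flow}, this implies $r(s)-e^{-s\Theta^\circ}r(0)\to0$.

\begin{thm}[Extent of the kernel regime]\label{thm:threshold}
Assume \eqref{eq:range} and use the NTP.
\begin{enumerate}[\rm(a)]
\item If $T=o(n^{1/3})$, training is in the kernel regime for all targets.
\item Training is also in the kernel regime whenever
\[
\frac{T\log T}{\sqrt n}\,\sup_\theta\Big|\sum_kf_k^*e^{ik\theta}\Big|\longrightarrow0 .
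\]
This holds for delays in the whole range \eqref{eq:range}.
\item If the targets have a nonzero profile and $\liminf T^3/n>0$, training is not in the kernel regime. For every $S>0$ there is $c>0$ such that $\sup_{s\le S}\|\Theta_n[s]-\Theta_n[0]\|\ge c$ w.h.p.
\end{enumerate}
\end{thm}

Both theorems concern bounded training times. We do not determine the behavior of \eqref{eq:limitflow} as $s\to\infty$.

\section{Long products of a Gaussian matrix}\label{sec:products}

Constants may change from line to line, and never depend on $n$ or $T$. We use $O_\PP$ and $o_\PP$ for bounds in probability.

\subsection{Moments of words with few alternations}
A \emph{run} in a word is a maximal block of equal letters. Fix $p\ge1$. For $1\le j\le T$, let $w_j$ be a word in the letters $Z,Z^\top$ with $2p$ runs. Its last run has length $j$, and the other runs have lengths in $\{1,\dots,T\}$ that do not depend on $j$. Let $t_j$ be the number of noncrossing pairings of the letters of $w_j$ in which every $Z$ is matched with a $Z^\top$.

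\begin{lem}\label{lem:count}
There is a universal constant $C_0$ such that, if $4C_0pT^2\le n$, then
\begin{align}
\sum_j\E\tr w_j&\le 2n\,C_0^p\,T^{p-1},\label{eq:count1}\\
\sum_j\big|n^{-1}\E\tr w_j-t_j\big|&\le C_p\,T^{p-1}\,\frac{T^2}n,\label{eq:count2}\\
\sum_{j,j'}n^{-2}\big|\Cov(\tr w_j,\tr w_{j'})\big|&\le C_p\,T^{2p-2}\,\frac{T^2}n.\label{eq:count3}
\end{align}
All the terms in \eqref{eq:count1} are nonnegative.
\end{lem}

\begin{proof}
We treat $b=1$ and $b=2$ traces together, and write $\bar p=bp$.

\smallskip\noindent{\bf Step 1: Diagrams.}
Draw each trace as a polygon whose sides are the letters and whose corners are the summation indices. Each side has a row end and a column end, according to the entry of $Z$ that it represents. A \emph{diagram} is a choice of the length of the last run in each word, together with a pairing of all the letters.

Glue paired sides, row end to row end. This produces a graph embedded in a closed surface, possibly nonorientable, with $b$ faces. Its vertices are the free indices. By Wick's formula, a diagram with $n_v$ vertices and $n_e$ edges contributes $n^{n_v-n_e}$. The graph is connected when $b=1$. When $b=2$, the covariance is the sum over the connected diagrams. A connected diagram has weight $n^{1-g}$, where $g=n_e-n_v+1$ is its cycle rank. Note that $g\le n_e\le\bar pT$.

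We claim that the number of connected diagrams of cycle rank $g$ is at most
\begin{equation}\label{eq:diagrams}
C_0^{\bar p+g}\,\bar p^{\,g}\,T^{d},\qquad d:=\bar p+2g+b-2 .
\end{equation}

\smallskip\noindent{\bf Step 2: Skeletons.}
Call a corner \emph{turning} if it separates two runs. There are $2\bar p$ turning corners. Around a vertex, a turning corner lies between two edge ends of the same type (row or column), and any other corner lies between ends of opposite types. Thus every vertex has an even number of nonturning corners. In particular, the corner at a leaf is turning.

Erase all vertices of degree two that have no turning corner, merging their edges. The result is a \emph{skeleton} with the same cycle rank. Its edges are directed and have positive integer lengths, and each side of an edge lies in a single run. Suppose it has $e$ edges and $\ell$ leaves.

If a nonleaf vertex of the skeleton has degree $\delta$ and $t$ turning corners, then $\delta+t\ge4$. Indeed, parity gives $\delta\ge4$ when $t=0$ and $\delta\ge3$ when $t=1$, while $\delta\ge2$ in all cases. Summing over the $e+1-g-\ell$ nonleaf vertices yields
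\[
(2e-\ell)+(2\bar p-\ell)\ge4(e+1-g-\ell).
\]
Since $\ell\le2\bar p$, we obtain
\begin{equation}\label{eq:edges}
e-\ell\le\bar p+2g-2,\qquad e\le3\bar p+2g .
\end{equation}

There are at most $C^{\bar p+g}g!$ skeletons if lengths are ignored. To see this, choose a spanning tree and cut the other $g$ edges in the middle. The embedded graph is determined by a plane tree with $e+g$ edges, a choice of $2g$ of its leaves, a pairing of those leaves, and one twist bit per pair. We also record the edge directions, and a starting corner and direction in each face. These cost a factor at most $2^e(4e)^b$.

\smallskip\noindent{\bf Step 3: Lengths.}
If the skeleton is a single edge with two leaves, then $\bar p=b=1$ and $g=0$, and the prescribed run determines its length. Otherwise, exactly $e-\ell$ edges do not meet a leaf. Specify their lengths.

For a turning corner $c$, let $\lambda_c$ be the length of the edge ending there if $c$ is at a leaf, and let $\lambda_c=0$ otherwise. The run between consecutive turning corners $c,c'$ has length $\lambda_c+\lambda_{c'}$ plus a sum of lengths already specified. In each face, all runs except one have prescribed lengths. One value $\lambda_c$ per face therefore determines all the others.

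By \eqref{eq:edges}, the lengths are determined by at most $d$ nonnegative integers with sum at most $\bar pT$. As $g\le d\le3\bar pT$, there are at most $\binom{\bar pT+d}{d}\le(4\bar pT)^d/d!$ choices. Finally,
\[
\frac{g!\,\bar p^{\,d}}{d!}\le\frac{\bar p^{\,d}}{(d-g)!}\le\bar p^{\,g}\exp(\bar p),
\]
which proves \eqref{eq:diagrams}.

\smallskip\noindent{\bf Step 4: Summation.}
The diagrams of cycle rank $g$ have total weight at most
\[
n\,C_0^{\bar p}\,T^{\bar p+b-2}\,(C_0\bar pT^2/n)^g .
\]
Summing over $g\ge0$ gives \eqref{eq:count1} and \eqref{eq:count3}. For $b=1$, the graph is a tree exactly when the pairing is noncrossing and matches each $Z$ with a $Z^\top$. Summing over $g\ge1$ thus gives \eqref{eq:count2}.
\end{proof}

\subsection{Norm bounds and almost-orthonormality}
We need a tail bound for matrix martingales. Let $Y_k=\sum_{i\le k}\zeta_iB_i$, where the $\zeta_i$ are independent standard Gaussians and the $T\times T$ matrix $B_i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. Let $\sigma_k^2$ be the larger of $\|\sum_{i\le k}B_iB_i^\top\|$ and $\|\sum_{i\le k}B_i^\top B_i\|$. Then
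\begin{equation}\label{eq:tropp}
\PP\big(\exists k:\ \|Y_k\|\ge t,\ \sigma_k^2\le\sigma^2\big)\le2T\exp\big(-t^2/(2\sigma^2)\big).
\end{equation}
This is the master tail bound for adapted sequences of \cite{Tropp}, applied to the symmetric dilation, using $\E e^{\theta\zeta B}=e^{\theta^2B^2/2}$ for symmetric $B$.

\begin{prop}\label{prop:good}
There is a universal constant $K\ge1$ such that, w.h.p.,
\begin{equation}\label{eq:good}
\max_{0\le a<T}\|M_a\|\le K,\qquad
\|U^\top U-I\|+\|V^\top V-I\|\le\eps_n:=KT\sqrt{\frac{\log n}n}.
\end{equation}
\end{prop}

\begin{proof}
For $a\ge1$, apply \eqref{eq:count1} to $((Z^\top)^aZ^a)^p$ with $p=\lceil\log n\rceil$, which \eqref{eq:range} allows. Markov's inequality gives $\PP(\|M_a\|>K)\le2n(C_0/K^2)^p$. For large $K$, a union bound proves the first estimate.

For the second, it suffices by symmetry to treat $U$. Let $e_0,\dots,e_{T-1}$ be the Gram--Schmidt basis of its columns. Then
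\[
Ze_l=n^{-1/2}\sum_{i\le l}\zeta_{il}e_i+b_le_{l+1},\qquad 0\le l\le T-2 .
\]
The vector $e_l$ is determined by $u,Ze_0,\dots,Ze_{l-1}$ and is orthogonal to $e_0,\dots,e_{l-1}$. Conditionally on these data, $Ze_l$ has law $\mathcal N(0,I/n)$. Hence the $\zeta_{il}$ are standard Gaussians, $nb_l^2$ is chi-squared with $n-l-1$ degrees of freedom, and all these variables are independent.

W.h.p., $|u|$ and all the $b_l$ are within $C\sqrt{\log n/n}$ of one. Put $\beta_j=b_0\cdots b_{j-1}$ and $\delta=T\sqrt{\log n/n}$, so that $\delta\to0$ and $\beta_j=1+O(\delta)$. We condition on such values of $u$ and of the $b_l$.

Let $\pi_j$ be the monic polynomial of degree $j$ with $\pi_j(Z)e_0=\beta_je_j$. With $c_{il}=\beta_l/(\beta_i\sqrt n)\le2/\sqrt n$, we have $\pi_{l+1}=z\pi_l-\sum_{i\le l}\zeta_{il}c_{il}\pi_i$, and so
\[
\pi_j=z^j-\sum_{l<j}\sum_{i\le l}\zeta_{il}c_{il}\,z^{j-1-l}\pi_i .
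\]
Identify polynomials with their coefficient vectors in $\R^T$, and let $L$ be the lower shift matrix. The matrix $P=[\pi_0,\dots,\pi_{T-1}]$ equals $I-Y_{T-1}$, where
\[
Y_k=\sum_{l<k}\sum_{i\le l}\zeta_{il}B_{il}.
\]
Here column $j$ of $B_{il}$ is $c_{il}L^{j-1-l}\pi_i$ for $j>l$, and is zero otherwise. The matrix $B_{il}$ depends only on the variables $\zeta_{i'l'}$ with $l'<l$.

The first $l+1$ columns of $I-Y_l$ are $\pi_0,\dots,\pi_l$. If $\|Y_l\|\le1$, it follows that $\sum_{i\le l}c_{il}^2\pi_i\pi_i^\top\le(16/n)I$. Consequently $\|\sum_iB_{il}B_{il}^\top\|\le16T/n$, and, for a unit vector $x$,
\[
\sum_i|B_{il}x|^2\le\frac{16}n\Big\|\sum_{j>l}x_jL^{j-1-l}\Big\|_2^2\le\frac{16T}n .
\]
At the first $k$ for which $\|Y_k\|\ge8\delta$, the accumulated variance is therefore at most $16T^2/n$. By \eqref{eq:tropp}, such a $k$ exists with probability at most $2T/n^2$. Thus $\|P-I\|\le8\delta$ w.h.p. Since $UP=|u|\,[\beta_je_j]_j$, all singular values of $U$ are $1+O(\delta)$.
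\end{proof}

\subsection{Convergence of the products}
Consider a product $P=Q^\top R_1\cdots R_kQ'$ with $k\ge0$, where $Q,Q'\in\{U,V\}$ and $R_i\in\{M_{a_i},M_{a_i}^\top\}$. We call it \emph{alternating} if its $k+2$ factors alternate between the classes $\{U,M_a,V^\top\}$ and $\{V,M_a^\top,U^\top\}$. The first class is built from powers of $Z$, and the second from powers of $Z^\top$. Note that $Q=Q'$ exactly when $k$ is even.

\begin{prop}\label{prop:products}
Let $P$ be alternating, with $a_i=\lfloor\tau_iT\rfloor$ for fixed $\tau_i\in(0,1)$. For every $\psi\in L^2(0,1)$,
\[
\iota P\iota^*\psi\longrightarrow J^*N_{\tau_1}\cdots N_{\tau_k}J\psi
\]
in $L^2(0,1)$, in probability.
\end{prop}

\begin{proof}
The case $k=0$ follows from \eqref{eq:good}, so let $k\ge1$. By symmetry we take $Q'=U$. By \eqref{eq:good} and density, we may assume that $\psi$ is continuous and compactly supported in $(0,1)$. The vector $q=\iota^*\psi$ then satisfies $|q_j|\le C/\sqrt T$, and $q_0=0$ for large $n$. Let $q(Z)=\sum_jq_jZ^j$.

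\smallskip\noindent{\bf Step 1: Reduction to traces.}
We have $(Pq)_i=\tilde u^\top P_iu$. If $k$ is even, then $\tilde u=u$ and $P_i=(Z^\top)^iR_1\cdots R_kq(Z)$. If $k$ is odd, then $\tilde u=v$ and $P_i=Z^iR_1\cdots R_kq(Z)$.

By \eqref{eq:count1} with $p=1$, we have $\E|R_1^\top\tilde u|^2\le C/T$ and $\E\|q(Z)\|_2^2\le Cn$. The first bound, together with \eqref{eq:good}, shows that the coordinate $i=0$ tends to zero. From the second bound, w.h.p.,
\[
\sum_i\operatorname{Var}\big(\tilde u^\top P_iu\mid Z\big)\le\frac2{n^2}\sum_i\|P_i\|_2^2
\le\frac{2K^{2k+2}T^2}{n^2}\|q(Z)\|_2^2=O_\PP(T^2/n).
\]
We may thus replace $(Pq)_i$ by its conditional mean. For odd $k$ this mean is zero. The claimed limit is also zero, because each $N_\tau$ changes the parity of the level.

Let now $k=2p-2$. For $i\ge1$, the conditional mean is
\[
T^{1-p}\sum_jq_j\,n^{-1}\tr w_{ij},\qquad w_{ij}=(Z^\top)^iZ^{a_1}\cdots(Z^\top)^{a_k}Z^j .
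\]
Replace $n^{-1}\tr w_{ij}$ by the corresponding number $t_{ij}$ of noncrossing pairings. By \eqref{eq:count2} and \eqref{eq:count3}, the mean-square error in each coordinate is at most $(C/T)(T^2/n)$. The total error in $\R^T$ therefore tends to zero.

\smallskip\noindent{\bf Step 2: The shift model.}
Take a Hilbert space with an orthonormal basis indexed by the finite words in $\{+,-\}$, including the empty word. Let $S_\pm$ prepend the letter $\pm$, and let $\Lambda=S_++S_-^*$. This is the standard model of a circular element: for a word $w$ in $\Lambda,\Lambda^*$, the number $\langle e_\emptyset,we_\emptyset\rangle$ counts the noncrossing pairings that match each $\Lambda$ with a $\Lambda^*$ \cite{Voi,NS}. Hence
\begin{equation}\label{eq:free}
T^{1-p}\sum_jq_jt_{ij}=\Big\langle S_+^ie_\emptyset,\ \frac{\Lambda^{a_1}}{\sqrt T}\cdots\frac{(\Lambda^*)^{a_k}}{\sqrt T}\sum_jq_jS_+^je_\emptyset\Big\rangle .
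\end{equation}

Since $S_-^*S_+=0$, we have $\Lambda^a=\sum_{b=0}^aS_+^{a-b}(S_-^*)^b$. Apply this to a word that begins with $-$ and has run lengths $(l_1,\dots,l_m)$. There are three kinds of terms.
\begin{itemize}
\item Each $b<\min(a,l_1)$ creates a run, giving $(a-b,l_1-b,l_2,\dots,l_m)$.
\item If $l_1\le a$ and $m\ge2$, the term $b=l_1$ removes a run, giving $(a-l_1+l_2,l_3,\dots,l_m)$.
\item If $l_1>a$ or $m=1$, there is instead one exceptional term, with $b=\min(a,l_1)$. In each of the cases $l_1>a$ and $l_1\le a$ it depends injectively on the word, so these terms define an operator of norm at most $2$.
\end{itemize}
The same description holds for $(\Lambda^*)^a$ on words that begin with $+$.

Identify the nonempty words ending with $+$ with their lists of run lengths. On this space, terms of the first kind give $\sqrt T A_a^T$, where
\[
(A^T_a\xi)(l_0,l_1,\dots,l_m)=T^{-1/2}\,\mathbf 1_{l_0\le a}\,\xi(l_1+a-l_0,l_2,\dots,l_m).
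\]
Terms of the second kind give its adjoint. We have $\|A_a^T\|\le1$. The same computation applies to words ending with $-$, and $\Lambda^a$ is isometric on the span of the words that do not begin with $-$. Thus $\|\Lambda^a\|\le C\sqrt T$ on the whole space.

Terms of the first two kinds switch the first letter of the word, so the description applies again to the next factor in \eqref{eq:free}. Up to an error $O(T^{-1/2})$ in norm, we may therefore replace each factor by $A^T_{a_i}+(A^T_{a_i})^*$.

\smallskip\noindent{\bf Step 3: The continuum limit.}
Embed the space of run lengths in $\cF$ by sending $(l_1,\dots,l_m)$ to the normalized indicator of $\prod_i[l_i/T,(l_i+1)/T)$. Extend $A_a^T$ by zero on the orthogonal complement of the image. On continuous compactly supported functions, $A^T_{\lfloor\tau T\rfloor}\to A_\tau$ by dominated convergence, and the adjoints converge because they are Riemann sums. As the norms are bounded, both convergences hold strongly on $\cF$. Products converge strongly as well, and the claim follows from \eqref{eq:free}.
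\end{proof}

\section{Proof of the limit theorem}\label{sec:proof}

From now on we work on the event \eqref{eq:good}, with $n$ large enough that $\|U\|,\|V\|\le2$.

\subsection{Uniform estimates}
For $\chi\in\R^T$, define
\[
|\chi|_*=T^{-1/2}\sup_\theta\Big|\sum_k\chi_ke^{ik\theta}\Big|\le|\chi| .
\]
This norm is small when the energy of $\chi$ is spread over many frequencies. Bernstein's inequality for polynomials gives
\begin{equation}\label{eq:bernstein}
|\Theta^\circ\chi|_*\le|\chi|_* .
\end{equation}

\begin{lem}\label{lem:bounds}
Let $\|X\|,\|Y\|\le R$, and write $G_X=D\Phi_n(X)^*$. With $C$ depending only on $R$,
\begin{gather}
\|G_X\chi\|_2\le C|\chi|,\qquad \|G_X\chi\|\le C|\chi|_*,\label{eq:b1}\\
\|(G_X-G_Y)\chi\|_2\le C\min\big\{\|X-Y\|\,|\chi|,\ \|X-Y\|_2\,|\chi|_*\big\},\label{eq:b2}\\
\|\Theta_n(X)-\Theta^\circ\|\le C(\eps_n+\|X\|),\label{eq:b3}\\
|(\Theta_n(X)-\Theta^\circ)\chi|_*\le C(\eps_n+\|X\|)\,|\chi|_*\log T .\label{eq:b4}
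\end{gather}
\end{lem}

\begin{proof}
Counting entries gives $\|\cH_b^T(\chi)\|_2\le|\chi|$, and Parseval's identity gives $\|\cH_b^T(\chi)\|\le|\chi|_*$. We extend all maps and pairings complex-linearly, and let $\omega_\theta=T^{-1/2}(e^{ik\theta})_{k<T}$. By Fourier inversion, $\cH_b^T(\omega_\theta)$ is an integral of rank-one matrices of nuclear norm one against a Dirichlet kernel. Hence $\|\cH^T_b(\omega_\theta)\|_1\le C\log T$.

Differentiate \eqref{eq:series}. The terms of order $m$ in $G_X\chi$ are products of one factor $V\cH_b^T(\chi)U^\top$, $m-1$ factors $X^\top$ and $m-1$ factors $M_a^\top$. Their coefficients sum to at most $m/(m-1)!$. If $\|\cdot\|_\bullet$ is any of our three matrix norms, summing over $m$ and telescoping gives
\begin{equation}\label{eq:ideal}
\begin{aligned}
\|G_X\chi\|_\bullet&\le C\max_b\|\cH_b^T(\chi)\|_\bullet,\\
\|(G_X-G_Y)\chi\|_\bullet&\le C\|X-Y\|\max_b\|\cH_b^T(\chi)\|_\bullet .
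\end{aligned}
\end{equation}
This proves \eqref{eq:b1} and the first bound in \eqref{eq:b2}. For the second bound in \eqref{eq:b2}, put the Hilbert--Schmidt norm on the factor $X-Y$ and the operator norm on all the others.

Next, $G_0\chi=V\cH_1^T(\chi)U^\top$, so
\[
\langle\chi',\Theta_n(0)\chi\rangle=\langle\cH_1^T(\chi'),V^\top V\,\cH_1^T(\chi)\,U^\top U\rangle ,
\]
while $\langle\chi',\Theta^\circ\chi\rangle=\langle\cH_1^T(\chi'),\cH_1^T(\chi)\rangle$. Together with \eqref{eq:good} and \eqref{eq:ideal}, the Cauchy--Schwarz inequality gives \eqref{eq:b3}. Taking $\chi'=\omega_\theta$ and using the duality between the nuclear and operator norms gives \eqref{eq:b4}.
\end{proof}

The same expansion controls the hidden state. The matrix $[W^ju]_{j<T}-U$ is a sum over $m\ge1$ of terms $M_{a_1}X\cdots M_{a_m}XU$ with shifted columns, whose coefficients sum to at most $1/m!$. Therefore
\begin{equation}\label{eq:state}
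\E_x|h_T(W)-h_T(Z)|^2\le4\big(e^{K\|X\|_2}-1\big)^2,
\end{equation}
whereas $\E_x|h_T(Z)|^2=\|U\|_2^2=(1+o(1))T$.

We also need the size of the initial response. Without centering, $f(0)=\alpha U^\top v$ is Gaussian conditionally on $(Z,u)$, with covariance $\alpha^2U^\top U/n$. By Bernstein's inequality, the supremum in $|\cdot|_*$ is at most twice the maximum over $8T$ equally spaced frequencies. A union bound then gives
\begin{equation}\label{eq:initial}
|f(0)|=O_\PP\big(\alpha\sqrt{T/n}\big),\qquad |f(0)|_*=O_\PP\big(\alpha\sqrt{\log T/n}\big).
\end{equation}

\subsection{Convergence of the vector fields}
For $g\in L^2(0,1)$, set
\[
N(g)=\int_0^1g(\tau)N_\tau\,d\tau,\qquad M(g)=\int_0^1g(\tau)M_{\lfloor\tau T\rfloor}\,d\tau .
\]
An \emph{elementary vector} is an expression $x=N(g_1)\cdots N(g_k)Jg_0$. To each such expression we attach two random vectors $x^+,x^-\in\R^n$, recursively:
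\begin{gather*}
(Jg)^+=U\iota^*g,\qquad (Jg)^-=V\iota^*g,\\
(N(g)x)^+=M(g)x^-,\qquad (N(g)x)^-=M(g)^\top x^+ .
\end{gather*}
For elementary $x,y$, the following limits hold in probability, the last three in $L^2(0,1)$:
\begin{equation}\label{eq:lifts}
\begin{gathered}
\langle x^\pm,y^\pm\rangle\to\langle x,y\rangle,\qquad
\iota U^\top x^+\to J^*x,\qquad \iota V^\top x^-\to J^*x,\\
\big(\tau\mapsto\langle y^+,M_{\lfloor\tau T\rfloor}x^-\rangle\big)\to\big(\tau\mapsto\langle y,N_\tau x\rangle\big).
\end{gathered}
\end{equation}
In the first limit the two signs agree. Indeed, each left-hand side is an integral of alternating products. Proposition~\ref{prop:products} gives convergence of the integrands, and \eqref{eq:good} allows us to apply dominated convergence to the expected error on that event.

Let $X_n$ be random $n\times n$ matrices and let $X$ be Hilbert--Schmidt on $\cF$. We write $X_n\rightsquigarrow X$ if, for every $\delta>0$, there are finitely many elementary vectors $x_i,y_i$ such that
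\[
\Big\|X-\sum_ix_i\otimes y_i\Big\|_2\le\delta
\qquad\text{and}\qquad
\Big\|X_n-\sum_ix_i^-(y_i^+)^\top\Big\|_2\le\delta\quad\text{w.h.p.}
\]
This relation is preserved by linear combinations whose coefficients converge in probability. By \eqref{eq:lifts}, it implies $\|X_n\|_2\to\|X\|_2$ in probability.

\begin{prop}\label{prop:fields}
If $X_n\rightsquigarrow X$ and $\iota\chi_n\to\chi$ in probability, then
\[
\iota\Phi_n(X_n)\to\Phi(X)\ \text{ in probability},\qquad
D\Phi_n(X_n)^*\chi_n\rightsquigarrow D\Phi(X)^*\chi .
\]
\end{prop}

\begin{proof}
The series \eqref{eq:series} and \eqref{eq:limitseries} and their derivatives converge uniformly on bounded sets, uniformly in $n$. Each term is a uniformly bounded multilinear form. It therefore suffices to treat one order $m$, with arguments $x_i^-(y_i^+)^\top$ and $x_i\otimes y_i$ respectively, for $1\le i\le m$.

For the first claim, let
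\[
g_0^n=\iota V^\top x_1^-,\qquad
g_i^n(\tau)=\langle y_i^+,M_{\lfloor\tau T\rfloor}x_{i+1}^-\rangle\ \ (1\le i<m),\qquad
g_m^n=\iota U^\top y_m^+ .
\]
By \eqref{eq:lifts}, these functions converge in $L^2$ to limits $g_0,\dots,g_m$. On $[k/T,(k+1)/T)$, the term under consideration in $\iota\Phi_n$ equals
\[
T^{-m}\sum_{k_0+\dots+k_m=k-m}\ \prod_{i=0}^mg_i^n(k_i/T).
\]
This discrete convolution has $L^2$ norm at most $\prod_i|g_i^n|$, and for continuous compactly supported factors it is a Riemann sum. By density it converges in $L^2(0,1)$ to $g_0*\dots*g_m$, which is the corresponding term of $\Phi$.

For the second claim, let $\kappa\in L^2((0,1)^{m+1})$ and consider the multilinear form
\begin{equation}\label{eq:form}
\int_{(0,1)^{m-1}}\big\langle\kappa(\cdot,\tau,\cdot),\ \iota V^\top Y_1M_{\lfloor\tau_1T\rfloor}Y_2\cdots M_{\lfloor\tau_{m-1}T\rfloor}Y_mU\iota^*\big\rangle\,d\tau ,
\end{equation}
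where kernels are identified with integral operators. It is bounded by $4K^{m-1}|\kappa|\prod_i\|Y_i\|_2$. The $m$-th term of \eqref{eq:series} corresponds to
\[
\kappa_n(z_0,\dots,z_m)=(\iota\chi_n)\Big(\frac{m+\sum_i\lfloor Tz_i\rfloor}T\Big).
\]
The map $\chi_n\mapsto\kappa_n$ is a contraction. Approximating $\chi$ by continuous compactly supported functions shows that $\kappa_n\to\chi(z_0+\dots+z_m)$ in $L^2$, and this is the kernel in \eqref{eq:limitseries}.

By density, we may thus assume that $\kappa=\psi_0\otimes\dots\otimes\psi_m$ is a fixed tensor product, both in \eqref{eq:form} and in its limit analogue. Define elementary vectors by
\[
\tilde x_1=J\psi_0,\quad \tilde x_i=N(\psi_{i-1})y_{i-1}\ (i>1),\qquad
\tilde y_m=J\psi_m,\quad \tilde y_i=N(\psi_i)x_{i+1}\ (i<m).
\]
At our rank-one arguments, the gradient of \eqref{eq:form} with respect to $Y_i$ is
\[
\prod_{l<i}\langle\tilde x_l^-,x_l^-\rangle\ \prod_{l>i}\langle y_l^+,\tilde y_l^+\rangle\ \ \tilde x_i^-(\tilde y_i^+)^\top .
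\]
The gradient of the limit form is the same expression without superscripts. The scalar factors converge by \eqref{eq:lifts}, which proves the claim.
\end{proof}

\subsection{Convergence of the dynamics}
We prove a slightly more general statement, which will also handle $T\gg n^{1/3}$. Let $\lambda_n>0$ with $\lambda_n\to\lambda\in[0,\infty)$. Let $p_n\in\R^T$ be deterministic with $\iota p_n\to p$, and let $q_n\in\R^T$ be random with $|q_n|=O_\PP(1)$ and $|q_n|_*=o_\PP(1)$. Consider, from zero initial conditions,
\begin{align}
\dot X_n&=D\Phi_n(X_n)^*\rho_n,&\rho_n&=p_n+q_n-\lambda_n\Phi_n(X_n),\label{eq:generaln}\\
\dot X&=D\Phi(X)^*\rho,&\rho&=p-\lambda\Phi(X).\label{eq:general}
\end{align}

\begin{prop}\label{prop:dynamics}
Suppose that \eqref{eq:general} has a solution on $[0,S]$. Then $\sup_{s\le S}\|X_n(s)\|_2=O_\PP(1)$ and, uniformly on $[0,S]$, in probability,
\[
\iota\big(\rho_n(s)-e^{-\lambda_ns\Theta^\circ}q_n\big)\to\rho(s),\qquad
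\langle p_n,\Theta_n(X_n(s))p_n\rangle\to\|D\Phi(X(s))^*p\|_2^2 .
\]
The same holds for any fixed number $j$ of Euler steps of size $\eta$, with $(I-\eta\lambda_n\Theta^\circ)^j$ in place of the exponential.
\end{prop}

\begin{proof}
{\bf Step 1: The case $q_n=0$.}
By Proposition~\ref{prop:fields} and induction, the Euler iterates satisfy $X_n^{(j)}\rightsquigarrow X^{(j)}$. The same proposition then gives the conclusions for these iterates.

For the flows, let $R=2+\sup_{s\le S}\|X(s)\|_2$. By \eqref{eq:b1} and \eqref{eq:b2}, the vector fields are bounded and Lipschitz on the Hilbert--Schmidt ball of radius $R$, uniformly in $n$. So are the two quantities whose convergence is claimed. For small $\eta$, the Euler polygon of \eqref{eq:general} stays within $C\eta$ of $X$ on $[0,S]$. The Euler polygon of \eqref{eq:generaln} therefore has norm at most $R-1$ w.h.p. By Gr\"onwall's lemma, $X_n$ stays within $C\eta$ of that polygon. We conclude by letting $n\to\infty$ and then $\eta\to0$.

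\smallskip\noindent{\bf Step 2: An approximate solution.}
For general $q_n$, let $\bar X_n,\bar\rho_n$ be the solution from Step 1, and put
\[
q_n(s)=e^{-\lambda_ns\Theta^\circ}q_n,\qquad Y_n(s)=\int_0^sD\Phi_n(0)^*q_n(s')\,ds' .
\]
All errors below are uniform on $[0,S]$. By \eqref{eq:bernstein}, $|q_n(s)|_*=o_\PP(1)$. Hence \eqref{eq:b1} gives $\|Y_n\|_2=O_\PP(1)$ and $\|Y_n\|=o_\PP(1)$. Since $\Phi_n(0)=0$,
\[
\Phi_n(\bar X_n+Y_n)-\Phi_n(\bar X_n)-\Phi_n(Y_n)=\int_0^1\big(D\Phi_n(t\bar X_n+Y_n)-D\Phi_n(t\bar X_n)\big)\bar X_n\,dt ,
\]
which is $o_\PP(1)$ by the first bound in \eqref{eq:b2}. The same bound gives $\Phi_n(Y_n)=D\Phi_n(0)Y_n+o_\PP(1)$. By \eqref{eq:b3},
\[
\lambda_nD\Phi_n(0)Y_n(s)=\lambda_n\int_0^s\Theta_n(0)q_n(s')\,ds'=q_n-q_n(s)+o_\PP(1).
\]
The residual at $\bar X_n+Y_n$ is thus
\begin{equation}\label{eq:split}
p_n+q_n-\lambda_n\Phi_n(\bar X_n+Y_n)=\bar\rho_n(s)+q_n(s)+o_\PP(1).
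\end{equation}

\smallskip\noindent{\bf Step 3: Conclusion.}
Apply $D\Phi_n(\bar X_n+Y_n)^*$ to \eqref{eq:split}. Use the first bound in \eqref{eq:b2} for $\bar\rho_n$ and the second for $q_n(s)$. In Hilbert--Schmidt norm, the result is
\[
D\Phi_n(\bar X_n)^*\bar\rho_n+D\Phi_n(0)^*q_n(s)+o_\PP(1)=\frac d{ds}(\bar X_n+Y_n)+o_\PP(1).
\]
So $\bar X_n+Y_n$ is a bounded approximate solution of \eqref{eq:generaln}, and Gr\"onwall's lemma gives $\|X_n-\bar X_n-Y_n\|_2=o_\PP(1)$. The first limit follows from \eqref{eq:split} and Step 1. The second follows from Step 1 and \eqref{eq:b2}, because $\|X_n-\bar X_n\|=o_\PP(1)$. For Euler steps, Steps 2 and 3 apply with the time integrals replaced by sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Equation \eqref{eq:flow} is \eqref{eq:generaln} with
\[
\lambda_n=1,\qquad p_n=\gamma_nf^*,\qquad q_n=-\gamma_nf(0),\qquad \rho_n=\gamma_n(f^*-f).
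\]
If the network is centered, then $q_n=0$. Otherwise $T^3=O(n)$, so $\alpha=O(\sqrt{n/T})$, and \eqref{eq:initial} gives the required bounds on $q_n$. Proposition~\ref{prop:dynamics} yields both limits.

For fixed $j$ and bounded $\eta$, induction using \eqref{eq:b1} and \eqref{eq:b2} shows that the GD iterates are bounded and Lipschitz in $\eta$, with constants that are $O_\PP(1)$. The convergence is therefore uniform in $\eta$.
\end{proof}

\section{Properties of the limit and extent of the kernel regime}\label{sec:properties}

\subsection{The limit dynamics are nonlinear}
Let $\Theta(X)=D\Phi(X)D\Phi(X)^*$. Since $D\Phi(0)^*\chi=J\cH_0(\chi)J^*$, the operator $\Theta(0)$ is multiplication by $\tau$ on $L^2(0,1)$. For $p\in L^2(0,1)$ and $x_0,x_1,y\ge0$, define
\[
k_p(x_0,x_1,y)=\int_{x_0}^\infty\!\int_0^\infty p(x_1+\tau-x_0+z)\,p(y+\tau+z)\,dz\,d\tau .
\]
This function has bounded support, and it is continuous because translations are continuous in $L^2$. Moreover, $k_p(0,0,0)=\int_0^1\tau p(\tau)^2d\tau$. Its $L^2$ norm $|k_p|$ is thus positive for every $p\ne0$.

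\begin{prop}\label{prop:nonlinear}
As $s\to0$, uniformly for $\lambda$ in bounded sets, the solution of \eqref{eq:general} satisfies
\begin{equation}\label{eq:kernelgrowth}
\|D\Phi(X(s))^*p\|_2^2=\|D\Phi(0)^*p\|_2^2+4|k_p|^2s^2+O(s^3).
\end{equation}
Moreover, \eqref{eq:faster} holds with $c_\varphi=\frac43|k_\varphi|^2$.
\end{prop}

\begin{proof}
Let $\mathcal E$ be the space of Hilbert--Schmidt operators of the form $JYJ^*$. Since $J^*N_\tau J=0$, every term of order $m\ge2$ in \eqref{eq:limitseries} vanishes when all its arguments belong to $\mathcal E$.

Let $E$, $B$ and $B_3$ be the gradient, the Hessian and the third derivative of $\langle p,\Phi(\cdot)\rangle$ at zero. Then $E=J\cH_0(p)J^*\in\mathcal E$. The solution exists on a time interval that is uniform for bounded $\lambda$, and
\[
X(s)=sE+\tfrac{s^2}2(BE+E')+O(s^3),\qquad E'=-\lambda D\Phi(0)^*\Theta(0)p\in\mathcal E .
\]
It follows that
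\[
D\Phi(X(s))^*p=E+sBE+\tfrac{s^2}2\big(B^2E+BE'+B_3[E,E,\cdot]\big)+O(s^3).
\]
The numbers $\langle E,BE\rangle$, $\langle E,BE'\rangle$ and $B_3[E,E,E]$ vanish, and $B$ is symmetric. The squared norm is therefore $\|E\|_2^2+2s^2\|BE\|_2^2+O(s^3)$.

The term $m=2$ of \eqref{eq:limitseries}, together with $N_\tau J=A_\tau J$, gives
\[
BE=F+F^*,\qquad F=\int_0^1A_\tau J\,\cH_0(p)\cH_\tau(p)\,J^*d\tau .
\]
By \eqref{eq:creation}, the kernel of $F$ is $k_p$. The ranges of $F$ and $F^*$ lie in different levels, so $\|BE\|_2^2=2|k_p|^2$. This proves \eqref{eq:kernelgrowth}.

Now take $\lambda=1$ and $p=\gamma\varphi$. For any $\chi$, the term of order $s$ in $\|D\Phi(X(s))^*\chi\|_2^2$ is a second derivative of $\langle\chi,\Phi\rangle$ at zero along $\mathcal E$, so it vanishes. Hence $\|\Theta(X(s))-\Theta(0)\|=O(s^2)$. The difference $\Delta(s)=\rho(s)-e^{-s\Theta(0)}p$ solves
\[
\dot\Delta=-\Theta(0)\Delta-\big(\Theta(X(s))-\Theta(0)\big)\rho,\qquad\Delta(0)=0 .
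\]
Thus $|\Delta|=O(s^3)$, and \eqref{eq:kernelgrowth} gives $\langle p,\Delta\rangle=-\frac43|k_p|^2s^3+O(s^4)$. Consequently,
\[
\tfrac12|\rho(s)|^2=\tfrac12|e^{-s\Theta(0)}p|^2-\tfrac43|k_p|^2s^3+O(s^4).
\]
Dividing by $\gamma^2$ and using $k_p=\gamma^2k_\varphi$ proves \eqref{eq:faster}.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $X_n$ solve \eqref{eq:flow}. In the NTP we have $\gamma_n=\sqrt{T^3/n}$, and \eqref{eq:initial} gives
\[
|f(0)|=O_\PP(1),\qquad |f(0)|_*=O_\PP\big(\sqrt{\log T/T}\big).
\]

\smallskip\noindent{\bf Part (a).}
The norm $|r(s)|$ is nonincreasing. As long as $\|X_n\|\le1$, \eqref{eq:b1} gives $\|X_n(s)\|_2\le C\gamma_ns|r(0)|$. Since $\gamma_n\to0$, we obtain $\sup_{s\le S}\|X_n(s)\|=o_\PP(1)$. The claim follows from \eqref{eq:b3}.

\smallskip\noindent{\bf Part (b).}
The assumption and \eqref{eq:range} give
\[
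\gamma_n|r(0)|_*\log T\le\frac{T\log T}{\sqrt n}\Big(\sup_\theta\Big|\sum_kf_k^*e^{ik\theta}\Big|+O_\PP\big(\sqrt{\log T}\big)\Big)=o_\PP(1).
\]
Also, $\eps_n\log T\to0$. As long as $\|X_n\|\le1/\log T$, the estimates \eqref{eq:bernstein} and \eqref{eq:b4} therefore imply $|\dot r|_*\le C|r|_*$, and so $|r(s)|_*\le e^{Cs}|r(0)|_*$. By the operator norm bound in \eqref{eq:b1}, for such $s\le S$,
\[
\|X_n(s)\|\le C\gamma_nSe^{CS}|r(0)|_*=o_\PP(1/\log T).
\]
Hence, w.h.p., the value $1/\log T$ is not reached before time $S$. We conclude again by \eqref{eq:b3}. For a delay, the supremum in the assumption equals one.

\smallskip\noindent{\bf Part (c).}
The numbers $\lambda_n=1/\gamma_n$ are bounded by some $\lambda_0$. The rescaled trajectory $s\mapsto X_n(\lambda_ns)$ solves \eqref{eq:generaln} with $p_n=f^*$ and $q_n=-f(0)$, and here $p=\varphi\neq0$.

By Proposition~\ref{prop:nonlinear}, there is $s_0\in(0,S/\lambda_0]$ such that, for every $\lambda\in[0,\lambda_0]$, the solution of \eqref{eq:general} exists on $[0,s_0]$ and satisfies
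\[
\|D\Phi(X(s_0))^*\varphi\|_2^2-\|D\Phi(0)^*\varphi\|_2^2\ge2|k_\varphi|^2s_0^2 .
\]
Every subsequence has a further subsequence along which $\lambda_n$ converges. Along it, Proposition~\ref{prop:dynamics} gives
\[
\big\langle f^*,\big(\Theta_n[\lambda_ns_0]-\Theta_n[0]\big)f^*\big\rangle\ge|k_\varphi|^2s_0^2\qquad\text{w.h.p.}
\]
The right-hand side is positive and does not depend on the subsequence, so the inequality holds w.h.p.\ along the full sequence. Since $|f^*|$ is bounded and $\lambda_ns_0\le S$, this proves (c).
\end{proof}

\end{document}
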